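# A SHORT PROOF OF CIESIELSKI'S THEOREM ON SPLINE DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ciesielski characterized the rate of the mean $L^1$-error of his truncated spline density estimator by two conditions: the second $L^1$-modulus of smoothness of the density is $O(t^\alpha)$, and its tail function is $O(s^{-\delta})$. Here the splines have order at least 2, $0<\alpha<2$, $\delta>0$, and the window and the truncation level are tuned to $\alpha$ and $\delta$. For $\alpha=2$ he proved that the conditions are sufficient. We give a short self-contained proof of the whole theorem, which also gives necessity for $\alpha=2$. The inverse theory of best spline approximation is replaced by the division by one positive trigonometric polynomial. The companion theorems on continuous distribution functions are recovered as well.

**1. Introduction.** The estimators of Ciesielski [4] come from positive local operators $Q_h$ built of B-splines with step $h$. The main result of that paper, Theorem 8.15, has a direct part, in which the smoothness and the tail of a density give a rate of estimation, and a converse part, in which both are recovered from the rate. The converse is the harder one. Its proof in [4] uses the uniform $L^1$-boundedness of orthogonal spline projections, Bernstein type inequalities and a telescoping sum over nested meshes. In this note we work on one mesh at a time. On B-spline coefficients $Q_h$ acts as a symmetric random walk, and the generator of the walk is the second difference times an invertible convolution. Hence, for splines of order at least 2, the bias is equivalent to the second modulus of smoothness for every single $h$. Both parts of the theorem then follow from one variance estimate. The proof occupies Sections 2–6 and quotes no result on splines, approximation or empirical processes. Section 7, on distribution functions, is a supplement.

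Lower bounds for the error of an operator in terms of smoothness are called *strong converse inequalities* [7]. They are studied for the Schoenberg operator in [11], by means of its iterates and its convolution structure. A two-term inequality for sampling series, including those with B-spline kernels, is proved in [1]. For quasi-projections see [10], and for saturation of box spline operators see [3]. Closest to Section 4 is the work of Kolomoitsev on Kantorovich-type operators on the circle and on the line. He reduces the inequality to the range of the operator and, for trigonometric operators, verifies it there by dividing symbols ([9], Theorem 3.3 and Proposition 3.4). Our argument has the same pattern, with the division carried out on coefficient sequences, as in cardinal spline interpolation [12]. The smoothing in Section 3 is standard (cf. [5], [4]), the variance bound in Section 5 is the usual one for histograms (cf. [6]), and the recovery of the tail from the support of the estimator is taken from [4].

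**2. Centered B-splines and the local operators.** Let $B_1$ be the indicator of $[-\frac12,\frac12)$ and let $B_{m+1}=B_m*B_1$. Then $B_m$ is a symmetric probability density which is positive on $(-m/2,m/2)$ and vanishes outside $[-m/2,m/2]$. Moreover,

$$\sum_{j\in Z}B_m(x-j)=1\quad(m\ge1),\qquad \sum_{j\in Z}jB_m(x-j)=x\quad(m\ge2).\tag{2.1}$$

Indeed, these identities are clear for $B_1$ and for $B_2(x)=(1-|x|)_+$, respectively, and convolution with $B_1$ preserves them.

In Sections 2–6 we fix integers $r\ge2$, $k\ge1$ and put $\rho=(r+k)/2$. For $h>0$ define

$$(A_hf)_j=\int_R f(y)B_k(y/h-j)\,dy,\qquad S_ha(x)=\frac1h\sum_{j\in Z}a_jB_r(x/h-j),\qquad Q_h=S_hA_h.\tag{2.2}$$

In [4] the pair $(r,k)$ is also assumed to be *admissible*, i.e., $r-k=2l$ for an integer $l\ge0$. Then $Q_h$ is the operator $Q^{(r,k)}_{h,\theta}$ with $\theta=r/2$ used there, since for $j=i+r$ the functions $N^{(r)}_{i,h,\theta}$ and $M^{(k)}_{i+l,h,\theta}$ of [4] are $B_r(x/h-j)$ and $h^{-1}B_k(x/h-j)$.

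By (2.1), $A_h$ takes densities to probability sequences. Clearly $S_h$ takes probability sequences to densities, and $\|S_ha\|_1\le\|a\|_1$. For $h=1$ we omit the subscript. Jensen's inequality gives $|Af|^p\le A(|f|^p)$ and $|Sa|^p\le S(|a|^p)$, whence

$$\|Af\|_p\le\|f\|_p,\qquad\|Sa\|_p\le\|a\|_p\qquad(1\le p\le\infty),\tag{2.3}$$

the case $p=\infty$ being immediate.

We use central differences and write

$$\Delta_t^2f(x)=f(x+t)-2f(x)+f(x-t),\qquad\omega_{2,p}(f;h)=\sup_{0<t\le h}\|\Delta_t^2f\|_p.$$

For sequences, $(\Delta^2a)_j=a_{j+1}-2a_j+a_{j-1}$. The hat function $\Lambda_t(x)=(t-|x|)_+$ is the result of applying $\Delta_t^2$ to $x_+$. Since $B_2=\Lambda_1$ and differences commute, we have

$$\Delta_t^2B_2=\Delta_1^2\Lambda_t,\qquad(f*B_2)''=\Delta_1^2f\quad\text{for }f\in L^1_{\rm loc}(R).\tag{2.4}$$

The change of variable $x\mapsto hx$ turns $Q_h$ into $Q$ and the step $h$ of the modulus into 1. It is therefore enough to prove the next two theorems for $h=1$.

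**3. The direct estimate.** Here we only need that $Q$ is positive and local and reproduces linear functions.

THEOREM 3.1. *Let $r\ge2$, $k\ge1$, $1\le p\le\infty$ and $f\in L^p(R)$. Then*

$$\|f-Q_hf\|_p\le(1+\rho^2)\,\omega_{2,p}(f;h)\quad\text{for }h>0.$$

Proof. Let $h=1$, $\omega=\omega_{2,p}(f;1)$ and $g=f*B_2$. From $g-f=\int_0^1(1-t)\Delta_t^2f\,dt$ and (2.4) we get

$$\|f-g\|_p\le\omega/2,\qquad\|g''\|_p\le\omega.$$

For $|y-x|\le\rho$, Taylor's formula gives

$$|g(y)-g(x)-g'(x)(y-x)|=\Big|\int_x^y(y-u)g''(u)\,du\Big|\le(\Lambda_\rho*|g''|)(x).$$

By (2.1), the kernel $\sum_jB_r(x-j)B_k(y-j)$ of $Q$ is, as a function of $y$, a probability density on $[x-\rho,x+\rho]$ with mean $x$. Integrating against it we obtain $|Qg-g|\le\Lambda_\rho*|g''|$. Since $\|\Lambda_\rho\|_1=\rho^2$, it follows by (2.3) that

$$\|f-Qf\|_p\le2\|f-g\|_p+\|g-Qg\|_p\le(1+\rho^2)\,\omega.\qquad\square$$

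**4. The inverse estimate.** The opposite inequality holds with the same step $h$.

THEOREM 4.1. *Let $r\ge2$ and $k\ge1$. There is a constant $C_{r,k}$ such that, for $1\le p\le\infty$ and $f\in L^p(R)$,*

$$\omega_{2,p}(f;h)\le C_{r,k}\|f-Q_hf\|_p\quad\text{for }h>0.$$

Proof. Let $h=1$, $a=Af$ and $b_j=B_{r+k}(j)$. Since $\int B_r(y-j)B_k(y-i)\,dy=b_{i-j}$, we have $ASa=b*a$, and so

$$b*a-a=A(Qf-f).\tag{4.2}$$

The sequence $b$ is a symmetric, finitely supported probability sequence, and $b_1>0$ because $r+k>2$. Hence

$$q(\xi):=\frac{\sum_jb_je^{ij\xi}-1}{e^{i\xi}-2+e^{-i\xi}}=\sum_{j\ge1}b_j\frac{1-\cos j\xi}{1-\cos\xi}=\sum_{j\ge1}b_j\big|1+e^{i\xi}+\dots+e^{i(j-1)\xi}\big|^2$$

is a trigonometric polynomial with $q\ge b_1>0$. Thus $1/q$ is smooth and periodic, and the sequence $w$ of its Fourier coefficients is absolutely summable. Comparing coefficients in

$$e^{i\xi}-2+e^{-i\xi}=\frac1{q(\xi)}\Big(\sum_jb_je^{ij\xi}-1\Big)$$

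and convolving with the bounded sequence $a$, we find that $\Delta^2a=w*(b*a-a)$. By (4.2) and (2.3),

$$\|\Delta^2a\|_p\le\|w\|_1\|f-Qf\|_p.\tag{4.3}$$

Now let $0<t\le1$ and put $\psi=\Lambda_t*B_{r-2}$, which means $\psi=\Lambda_t$ if $r=2$. Since $0\le\Lambda_t\le B_2$, we have $0\le\psi\le B_r$, and (2.4) gives $\Delta_t^2B_r=\Delta_1^2\psi$. Shifting the index in the locally finite sum $Qf=\sum_ja_jB_r(\cdot-j)$, we get

$$|\Delta_t^2Qf|=\Big|\sum_j(\Delta^2a)_j\,\psi(\cdot-j)\Big|\le S(|\Delta^2a|).$$

Therefore, by (2.3) and (4.3),

$$\|\Delta_t^2f\|_p\le4\|f-Qf\|_p+\|\Delta^2a\|_p\le(4+\|w\|_1)\|f-Qf\|_p.\qquad\square$$

**5. The estimator and its random error.** Let $X_1,X_2,\dots$ be independent random variables with density $f$. The *tail function* of $f$ is $\phi_f(s)=\int_{|x|\ge s}f(x)\,dx$.

DEFINITION 5.1 ([4], Definition 8.5). For $h,\lambda>0$ put

$$\hat a_j=\frac1n\sum_{\nu=1}^nB_k(X_\nu/h-j),\qquad J=\{j\in Z:\ |j|h\le\lambda+kh/2\},$$

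$$f_{n,h,\lambda}=S_h(\hat a\,1_J),\qquad f^*_{n,h,\lambda}=f_{n,h,\lambda}/\|f_{n,h,\lambda}\|_1.$$

Both functions vanish outside $[-\lambda',\lambda']$, where $\lambda'=\lambda+\rho h$. If $f_{n,h,\lambda}=0$, we let $f^*_{n,h,\lambda}$ be either 0 or any fixed density on this interval; the choice plays no role.

PROPOSITION 5.2. *For every density $f$, all $h,\lambda>0$ and $n\ge1$,*

$$E\|f^*_{n,h,\lambda}-Q_hf\|_1\le2\phi_f(\lambda)+2\sqrt{\frac{2\lambda}{nh}+\frac{k+1}n}.$$

Proof. Write $u=f_{n,h,\lambda}$ and $a=A_hf$. Since $Q_hf$ is a density,

$$\|f^*_{n,h,\lambda}-u\|_1\le\big|1-\|u\|_1\big|\le\|Q_hf-u\|_1.$$

Consequently,

$$\|f^*_{n,h,\lambda}-Q_hf\|_1\le2\|u-Q_hf\|_1\le2\sum_{j\notin J}a_j+2\sum_{j\in J}|\hat a_j-a_j|.$$

For $j\notin J$ the function $B_k(y/h-j)$ vanishes on $[-\lambda,\lambda]$, so by (2.1) the first sum is at most $\phi_f(\lambda)$. Further, $E\hat a_j=a_j$, and $0\le B_k\le1$ gives $\operatorname{Var}\hat a_j\le a_j/n$. By the Cauchy–Schwarz inequality,

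$$E\sum_{j\in J}|\hat a_j-a_j|\le\sum_{j\in J}\sqrt{a_j/n}\le\sqrt{|J|/n}.$$

Finally, $|J|\le2\lambda/h+k+1$. $\square$

**6. Orders of estimation for densities.** We write $u_n\sim v_n$ if $u_n/v_n$ stays between two positive constants. The following is Theorem 8.15 of [4], with the restriction $\alpha<2$ removed from its converse part.

THEOREM 6.1. *Let $r\ge2$, $k\ge1$, $0<\alpha\le2$ and $\delta\ge0$. Put*

$$\beta=\frac{\delta}{\alpha+\delta+2\alpha\delta},\qquad\gamma=\frac{\alpha}{\alpha+\delta+2\alpha\delta},$$

*and fix any sequences $h_n\sim n^{-\beta}$ and $\lambda_n\sim n^\gamma$. If a density $f$ satisfies*

$$\omega_{2,1}(f;t)=O(t^\alpha)\quad\text{as }t\to0_+,\tag{6.2}$$

$$\phi_f(s)=O(s^{-\delta})\quad\text{as }s\to\infty,\tag{6.3}$$

*then*

$$E\|f-f^*_{n,h_n,\lambda_n}\|_1=O(n^{-\alpha\beta})\quad\text{as }n\to\infty.\tag{6.4}$$

*If $\delta>0$, then every density satisfying* (6.4) *satisfies* (6.2) *and* (6.3).

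Proof. Denote the left-hand side of (6.4) by $R_n$ and put $\varepsilon_n=n^{-\alpha\beta}$. If $\delta=0$, then $\varepsilon_n=1$ and it suffices to note that $R_n\le2$. Let $\delta>0$. Since $\alpha\beta=\gamma\delta=(1-\beta-\gamma)/2$, we have

$$h_n^\alpha\sim\lambda_n^{-\delta}\sim\sqrt{\lambda_n/(nh_n)}\sim\varepsilon_n\ge n^{-1/2}.\tag{6.5}$$

First, (6.4) implies (6.3). Indeed, for some constant $c$ the estimator vanishes outside $[-cn^\gamma,cn^\gamma]$, so that $\phi_f(cn^\gamma)\le R_n$. For large $s$ take $n=\lfloor(s/c)^{1/\gamma}\rfloor$. Then

$$\phi_f(s)\le\phi_f(cn^\gamma)=O(n^{-\gamma\delta})=O(s^{-\delta}).$$

We may thus assume (6.3) in both parts of the theorem. Proposition 5.2 and (6.5) then give

$$\big|R_n-\|f-Q_{h_n}f\|_1\big|=O(\varepsilon_n).$$

By Theorems 3.1 and 4.1, (6.4) is therefore equivalent to

$$\omega_{2,1}(f;h_n)=O(\varepsilon_n).\tag{6.6}$$

Clearly (6.2) implies (6.6). Conversely, assume (6.6), choose $c'>0$ with $h_n\ge c'n^{-\beta}$, and for small $t$ take $n=\lfloor(c'/t)^{1/\beta}\rfloor$. Then $t\le h_n$, and

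$$\omega_{2,1}(f;t)\le\omega_{2,1}(f;h_n)=O(n^{-\alpha\beta})=O(t^\alpha).\qquad\square$$

**7. Orders of estimation for distribution functions.** In this section $(r,k)$ is any admissible pair, $(1,1)$ included, and the sample has a continuous distribution function $F$. Let $F_n$ be the left-continuous empirical distribution function. The estimator $F_{n,h}$ of [4] is the distribution function of the density $S_h\hat a$. We denote by $\omega_{1,\infty}$ the ordinary modulus of continuity. The next statement contains Theorems 7.2 and 7.10 of [4] and adds the converse for $k>1$, $\alpha=2$.

THEOREM 7.1. *Let $(r,k)$ be admissible, let $F$ be continuous, and let $m=\min(k,2)$, $0<\alpha\le m$, $0<\alpha\beta\le\frac12$ and $h_n\sim n^{-\beta}$. The condition $\omega_{m,\infty}(F;t)=O(t^\alpha)$ as $t\to0_+$ implies*

$$\begin{aligned}\|F-F_{n,h_n}\|_\infty&=O(n^{-\alpha\beta})\ \text{ almost surely}&&\text{if }\alpha\beta<\tfrac12,\\ E\|F-F_{n,h_n}\|_\infty&=O(n^{-1/2})&&\text{if }\alpha\beta=\tfrac12.\end{aligned}\tag{7.2}$$

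*The converse holds if $k>1$, and also if $k=1$ and $\alpha<1$.*

Proof. For a left-continuous distribution function $G$ and $s\in Z+\frac12$ put $c_s=\int G(hy)B_{k-1}(y-s)\,dy$ if $k>1$, and $c_s=G(hs)$ if $k=1$. Let

$$T_hG(x)=\sum_sc_sB_{r+1}(x/h-s).$$

We have $c_{j+1/2}-c_{j-1/2}=\int B_k(y/h-j)\,dG(y)$ and $B_{r+1}'(x)=B_r(x+\frac12)-B_r(x-\frac12)$ a.e. Hence, almost everywhere,

$$(T_hG)'(x)=\frac1h\sum_jB_r(x/h-j)\int_RB_k(y/h-j)\,dG(y).\tag{7.3}$$

As $T_hG$ vanishes at $-\infty$, this shows that $F_{n,h}=T_hF_n$. By (2.1),

$$\|F_{n,h}-T_hF\|_\infty\le D_n:=\sup_x|F_n(x)-F(x)|.$$

The Dvoretzky–Kiefer–Wolfowitz inequality [8] states that $\Pr\{D_n>u\}\le Ce^{-2nu^2}$ for all $u>0$, with an absolute constant $C$. It gives $ED_n=O(n^{-1/2})$ and, by the Borel–Cantelli lemma, $D_n=O(\sqrt{(\log n)/n})$ almost surely. So (7.2) is equivalent to

$$\|F-T_{h_n}F\|_\infty=O(h_n^\alpha).\tag{7.4}$$

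If $k>1$, then $T_h$ is the operator $Q_h$ of the pair $(r+1,k-1)$ with the origin moved by $h/2$. By Theorems 3.1 and 4.1 with $p=\infty$, (7.4) is equivalent to $\omega_{2,\infty}(F;h_n)=O(h_n^\alpha)$. We pass from $h_n$ to all small $t$ as after (6.6).

If $k=1$, write $\omega(t)=\omega_{1,\infty}(F;t)$. The definition of $T_h$ gives $\|F-T_hF\|_\infty\le\omega((r+1)h/2)$, which proves the direct part. For the converse we use the argument of Berens and Lorentz [2]. By (7.3), $\|(T_hF)'\|_\infty\le\omega(h)/h$, and so (7.4) implies

$$\omega(t)\le Ch_n^\alpha+(t/h_n)\,\omega(h_n).$$

Since $\alpha<1$, there is $M>1$ with $M^{\alpha-1}=\frac12$. Since $h_n\sim n^{-\beta}$, there are $L>M$ and $t_0>0$ such that $[Mt,Lt]$ contains some $h_n$ whenever $0<t\le t_0$. For such $t$ and $h_n$ the function $v(t)=t^{-\alpha}\omega(t)$ satisfies $v(t)\le CL^\alpha+\frac12v(h_n)$. Thus for each $\tau>0$ the finite number $V=\sup_{t\ge\tau}v(t)$ satisfies

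$$V\le\max\big(t_0^{-\alpha},\,CL^\alpha+V/2\big).$$

This bounds $V$ independently of $\tau$. $\square$

**8. Comments.** The proof of Theorem 6.1 dispenses with all of Section 5 of [4]: the orthogonal projections and the exponential decay of their kernels, the two Bernstein type inequalities, and the inverse theorem for best approximation. The distinctions between even and odd $r$, and between $r=2$ and $r>2$, disappear with them. The exponential inequality for $F_n$, which [4] uses for densities too, is needed here only in Section 7.

The inverse theorem of [4] involves the nested steps $2^{-i}$ or $3^{-i}$, which need not occur among the windows $h_n$, and the summation over these steps loses a logarithm at $\alpha=2$. Theorem 4.1 involves a single, arbitrary step. This is why the converse in Theorem 6.1 applies directly to any one sequence $h_n\sim n^{-\beta}$ and includes the endpoint.
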